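# Exact Return Distributions and Doubling Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which distributions the discounted return of a finite Markov decision process can be made to follow exactly, in spite of noise. The return is normalized by $1-\beta$, and the target $G$ lives on a window inside the set of attainable average rewards. A prescribed probability $\delta$ may leave the window. We show that $G$ can be produced in every such model, for all $\beta$ close to one, if and only if $G$ is a doubling measure. If $D$ is the doubling constant, an effective horizon $1/(1-\beta)$ of order $\log(D/\delta)$ suffices. This order is necessary in every model with exogenous extreme rewards. When no transition is certain, a deterministic policy achieves the exact match. Rewards may be vector-valued.

## 1. Introduction

A Markov decision process (MDP) with discount factor $\beta$ attaches a random return $R_\infty$ to every policy. The classical theory studies its mean, see Puterman (1994). Its whole distribution under a fixed policy is the subject of Bellemare et al. (2023) and Gerstenberg et al. (2023).

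Bäuerle et al. (2025) optimize general functionals of distributions over history-dependent policies, and the distance to a target is one of their criteria. In their Example 4.1 there is no noise, and the controller writes down the binary digits of the return. By drawing the desired number at random, this controller can produce every distribution on $[0,1]$. We ask what is left of this freedom when the model is noisy, for instance when an action only changes the bias of a coin slightly.

One obstruction is plain: a controller who cannot exclude any reward cannot shrink the support of the return. We therefore fix a window $Q$ and a small $\delta>0$. We require that, on $Q$, the law of $(1-\beta)R_\infty$ be exactly $(1-\delta)G$. This imposes conditions at every scale, and fresh noise arrives at every scale too. We prove that the decisive property of $G$ is the *doubling condition* of harmonic analysis: a ball has at most a fixed multiple of the mass of the concentric ball of half the radius. Some singular distributions can thus be produced in every model whose average rewards surround the window, while some distributions with a $C^\infty$ density cannot.

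Earlier work on target distributions is mostly algorithmic. Pires et al. (2025) develop dynamic programming for functionals of the return distribution. Bäuerle and Vasileiadis (2026) approach a target on a finite horizon by policy gradients. Bertrand et al. (2026) study the probability that the discounted return equals a given number. Fijalkow et al. (2020) show that it is undecidable whether a labelled MDP can reproduce the trace distribution of a given Markov chain. Without control, independent rewards lead to self-similar measures, whose doubling properties were studied by Yung (2007). We know of no earlier link between doubling measures and the distributions attainable in an MDP.

Our *contributions* are the following. (i) We construct a policy that produces any given doubling distribution exactly. No ergodicity assumption is made. (ii) We remove all randomization from this policy when no transition is certain. (iii) We prove that in models with exogenous extreme rewards every policy yields a doubling distribution. This gives the characterization and the sharp order of the horizon. (iv) We deduce exponentially accurate approximation of arbitrary targets in the window, and absolutely continuous returns for all $\beta$ close to one.

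The paper is *organized* as follows. Section 2 describes the model and a steering estimate. Section 3 contains the construction, and Section 4 the converse and the characterization. Applications are given in Section 5.

## 2. The model

We write $|\cdot|$ for the maximum norm on $\mathbb R^d$ and $B(y,s)$ for its closed balls. The set of probability distributions on $Q$ is $P(Q)$. A model consists of

- (i) a finite state space $E$ with an initial distribution $\nu$,
- (ii) a finite action space $A$,
- (iii) a reward $r:E\times A\to\mathbb R^d$, scaled so that $|r|\le1$,
- (iv) a transition probability $q$ from $E\times A$ to $E$.

Policies $\sigma$ may be randomized and history-dependent. Let $X_k$ and $A_k$ be the states and actions, and put $\xi_k=r(X_k,A_k)$. For $\beta\in(0,1)$ define
$$
N=\frac1{1-\beta},\qquad Y_t=(1-\beta)\sum_{k<t}\beta^k\xi_k,\qquad Y=\lim_{t\to\infty}Y_t=(1-\beta)R_\infty .
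$$
Thus $N$ is the effective horizon and $|Y-Y_t|\le\beta^t$. The law of $Y$ under $\sigma$ is denoted by $F^\sigma_\beta$.

Throughout, $Q\subset(-1,1)^d$ is compact and convex with non-empty interior. We say that $\sigma$ *realizes* $G\in P(Q)$ *with leak* $\delta\in[0,1)$ if
$$
F_\beta^\sigma(V)=(1-\delta)\,G(V)\qquad\text{for all Borel sets }V\subset Q. \tag{2.1}
$$
The *doubling constant* of $G$ is
$$
D(G)=\sup_{y\in Q,\ s>0}\frac{G(B(y,2s))}{G(B(y,s))},
$$
with $D(G)=\infty$ if a denominator vanishes. We call $G$ *doubling* if $D(G)<\infty$.

For $e\in\mathbb R^d$ let $v_n(x,e)=\max_\sigma\mathbb E_x^\sigma\sum_{k<n}e\cdot\xi_k$. The limit $g(x,e)=\lim_n v_n(x,e)/n$ exists and is the optimal average reward, see Puterman (1994). Put
$$
\mathcal M=\{y\in\mathbb R^d:\ e\cdot y\le g(x,e)\text{ for all }x\in E,\ e\in\mathbb R^d\}\subset B(0,1).
$$
For a communicating model with $d=1$, this is the interval between the smallest and the largest average reward. We use three conditions.

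**(C1)** $Q$ lies in the interior of $\mathcal M$.

**(C2)** No transition is certain, that is, $\lambda:=\max_{x,a,x'}q(x'|x,a)<1$.

**(C3)** There are $\theta>0$ and a finite set $S\subset[-1,1]$ containing $\pm1$ such that $r$ takes values in $S^d$ and, under every policy,
$$
\mathbb P(\xi_k=w\mid\xi_0,\dots,\xi_{k-1})\ge\theta\quad\text{for all }k\ge0,\ w\in S^d,\qquad\text{with equality if }|w|=1.
$$

Under (C3) no reward can be excluded, and the extreme rewards are beyond the controller's influence.

**Example 2.1.**

a) *A biased coin.* Let $E=A=\{-1,1\}$, $r(x,a)=x$ and $q(1|x,a)=(1+\eta a)/2$, where $0<\eta<1$. Then $\mathcal M=[-\eta,\eta]$ and (C2) holds.

b) *Rare shocks.* Take any model with $|r|<1$. Choose a finite symmetric set $S\subset[-1,1]$ containing $\pm1$ and all coordinates of all rewards. At each time, independently and with probability $\eta\in(0,1)$, replace the reward by a uniform element of $S^d$. Recording the current shock in the state gives a finite model with (C2) and (C3), where $\theta=\eta|S|^{-d}$. The controller may ignore the shocks, so the new set of averages contains $(1-\eta)\mathcal M$. Hence (C1) persists for small $\eta$.

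c) Apply b) to the model with one state, $A=\{-b,b\}^d$ and $r(x,a)=a$, where $b<1$ is close to one. This shows that for every $Q$ there is a model with (C1)–(C3).

The following estimate uses the approachability strategy of Blackwell (1956). For controlled Markov chains this idea goes back to Shimkin and Shwartz (1993).

**Proposition 2.2.** *For every $\varepsilon>0$ there are $c>0$ and $\bar m$ with the following property. For all $m\ge\bar m$ and $y\in\mathcal M$, some deterministic policy $\sigma$ satisfies*
$$
\mathbb P_x^\sigma\Big(\Big|\sum_{k<m}\beta^k(\xi_k-y)\Big|>\varepsilon m\Big)\le e^{-cm}\qquad\text{for all }x\in E,\ \beta\in(0,1).
$$

*Proof.* Let $\|\cdot\|$ be the Euclidean norm and $\varepsilon'=\varepsilon^2/(64\sqrt d)$. The functions $v_n(x,\cdot)/n$ are positively homogeneous and have a common Lipschitz constant. They therefore converge uniformly on the unit sphere, and there is $L$ with
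$$
v_L(x,e)\ge L\big(g(x,e)-\varepsilon'\|e\|\big)\qquad\text{for all }x,e.
$$
Put $Z_i=\sum_{k<iL}(\xi_k-y)$ and $\Delta_i=Z_{i+1}-Z_i$. From time $iL$ on, use for $L$ steps a deterministic policy attaining $v_L(X_{iL},-Z_i)$. Since $y\in\mathcal M$, the conditional expectation of $Z_i\cdot\Delta_i$ at time $iL$ is at most $\varepsilon'L\|Z_i\|$. Moreover, $\|\Delta_i\|\le b:=2L\sqrt d$.

For $i\le m/L$ we obtain
$$
\|Z_i\|^2=\sum_{j<i}\big(2Z_j\cdot\Delta_j+\|\Delta_j\|^2\big)\le M_i+\frac{\varepsilon^2m^2}{16}+b^2m,
$$
where $(M_i)$ is a martingale starting at zero with increments bounded by $4b^2m$. By the maximal form of Azuma's inequality, $\max_iM_i\le\varepsilon^2m^2/8$ outside an event of probability at most $\exp(-\varepsilon^4m/(2048b^4))$.

For large $m$ we then have $\|Z_i\|\le\varepsilon m/2$ for all $i\le m/L$. Hence $|\sum_{k<j}(\xi_k-y)|\le\varepsilon m$ for all $j\le m$. By summation by parts, the discounted sum is a convex combination of these partial sums. ∎

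## 3. Realizing doubling distributions

We first extend the target beyond the window.

**Proposition 3.1.** *Let $0$ be an interior point of $Q$. There is $k_0$, depending only on $Q$, with the following property. Let $G\in P(Q)$ be doubling, $0<\delta\le1/2$ and $\Lambda=D(G)/\delta$. Then there is a locally finite measure $\mu$ on $\mathbb R^d$ with*
$$
\mu|_Q=(1-\delta)G,\qquad \mu(B(0,1))\le1-\delta/2,\qquad \mu(B(y,2s))\le\Lambda^{k_0}\mu(B(y,s))
$$
*for all $y\in\mathbb R^d$ and $s>0$.*

*Proof.* Let $\|\cdot\|_Q$ be the gauge of $Q$. The radial map $\Phi(y)=\|y\|_Q\,y/|y|$, with $\Phi(0)=0$, is a bi-Lipschitz bijection of $\mathbb R^d$ that takes $Q$ onto $B(0,1)$. Transport by $\Phi$ or $\Phi^{-1}$ raises a doubling constant at most to a fixed power. Let $G'$ be the image of $G$ under $\Phi$, and let $D'$ be its doubling constant on $B(0,1)$.

Tile $\mathbb R^d$ by repeated reflections of $B(0,1)$ in its faces. Let $f:\mathbb R^d\to B(0,1)$ be the corresponding folding map, and let $G''$ be the sum of the reflected copies of $G'$. The map $f$ is $1$-Lipschitz and is an isometry on each tile. For $s\le2$ this gives
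$$
G''(B(y,2s))\le6^dG'(B(f(y),2s))\le6^dD'\,G''(B(y,s)).
$$
For $s\ge2$, the ball $B(y,s)$ contains at least $(s/3)^d$ tiles, and $B(y,2s)$ meets at most $(3s)^d$ tiles. So $G''$ has doubling constant at most $9^dD'$ on $\mathbb R^d$.

Let $\mu_0$ be the image of $G''$ under $\Phi^{-1}$. Then $G\le\mu_0|_Q\le3^dG$ and $\mu_0(B(0,1))\le K_0$, where $K_0\ge1$ depends only on $Q$. Define
$$
\mu=(1-\delta)G+\frac{\delta}{2K_0}\,\mu_0|_{\mathbb R^d\setminus Q}.
$$
The first two claims are immediate. The third follows from $\delta(2\cdot3^dK_0)^{-1}\mu_0\le\mu\le\mu_0$, because $\Lambda\ge2$ allows constants to be absorbed into a power of $\Lambda$. ∎

**Theorem 3.2.** *Assume (C1). There is a constant $K$, depending only on $q$, $r$ and $Q$, such that the following holds whenever $G\in P(Q)$ is doubling, $0<\delta\le1/2$ and*
$$
\frac1{1-\beta}\ge K\log\frac{D(G)}{\delta}. \tag{3.1}
$$

*a) Some policy realizes $G$ with leak $\delta$.*

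*b) If (C2) holds as well, this policy can be chosen deterministic.*

The policy fixes the masses of finer and finer dyadic cells, one generation for each halving of $\beta^t$. Redistribution of mass among neighbours, scale by scale, is familiar from the construction of doubling measures by Vol'berg and Konyagin (1988). Here the transfers are noisy, and we must show that their errors can be cancelled exactly.

*Proof.* Put $\Lambda=D(G)/\delta\ge2$. All constants below depend only on $q$, $r$ and $Q$. By (3.1) we may assume that $N$ exceeds any given constant. Replacing $r$ by $(r-y_0)/2$ for an interior point $y_0$ of $Q$, and transforming $Q$ and $G$ accordingly, we may assume that $0$ is an interior point of $Q$. Choose $\rho\in(0,1]$ with $Q+B(0,\rho)\subset\mathcal M$, and take $\mu$ from Proposition 3.1.

*Step 1: Stages and cells.* Put $s_0=1-\rho/16$ and $s_n=2^{-n}\rho/16$ for $n\ge1$. Let $t_n$ be the least integer with $\beta^{t_n}\le s_n$. Stage $n$ runs from $t_n$ to $t_{n+1}$. Before $t_0$ a fixed action is used. Since $1/N\le\log(1/\beta)\le2/N$, we have for large $N$
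$$
\frac N4\le t_{n+1}-t_n\le N\log\frac{32}{\rho}+1,\qquad t_n\ge\frac{(n+1)\rho N}{32}. \tag{3.2}
$$

For $n\ge1$ let $\mathcal D_n$ be the partition of $\mathbb R^d$ into the cells $\ell_n(v+[0,1)^d)$, $v\in\mathbb Z^d$, where $\ell_n=\rho s_n/8$. These partitions are nested. Two cells *touch* if their closures meet. Define the *active* cells by
$$
\mathcal A_n=\{C\in\mathcal D_n:\ C\text{ meets }Q+B(0,\rho/8+4s_n)\}.
$$
All active cells lie in $Q+B(0,\rho/2)\subset B(0,1)$.

For $C\in\mathcal D_n$ let $\mathcal N(C)$ be the rectangular array of cells of $\mathcal D_{n+1}$ that meet $\overline C+B(0,s_n)$. If $Y_{t_n}\in C$, then $Y_{t_{n+1}}$ lies in a cell of $\mathcal N(C)$ under any policy. Since $4s_{n+1}+\ell_{n+1}+s_n<4s_n$,
$$
C\notin\mathcal A_n\quad\Longrightarrow\quad\mathcal N(C)\cap\mathcal A_{n+1}=\emptyset. \tag{3.3}
$$

The ratio $s_n/\ell_n$ is constant, $\mu(Q)\ge1/2$, and $\mu$ is doubling with constant $\Lambda^{k_0}$. Hence there is a constant $k\ge2$ such that for all $n\ge1$:

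- (P1) $\mu(C)\le\Lambda^k\mu(C')$ for $C\in\mathcal D_n$ and $C'\in\mathcal N(C)$. Each $C'$ belongs to at most $\Lambda^k$ of these arrays.
- (P2) At most $\Lambda^{kn}$ cells of $\mathcal D_n$ meet $B(0,2)$. Each of them has $\mu$-mass at least $\Lambda^{-kn}$.

Indeed, (P1) takes a bounded number of doublings, and (P2) takes a number bounded by a multiple of $n$.

*Step 2: Aiming at a cell.* At time $t_n$ the controller chooses an *aim* in $\mathcal D_{n+1}$. For $n\ge1$, the admissible aims are the cells touching the cell of $\mathcal D_n$ that contains $Y_{t_n}$. For $n=0$, they are the cells of $\mathcal A_1$ and one further cell $C_*$, which contains a point at distance $3\rho/8$ from $Q$. Note that $C_*\notin\mathcal A_1$ and $C_*\subset Q+B(0,\rho/2)$.

Let $z$ be the centre of an admissible aim. We claim that
$$
y=\frac{z-Y_{t_n}}{\beta^{t_n}-\beta^{t_{n+1}}}\in\mathcal M .
$$
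For $n\ge1$, the numerator has norm at most $2\ell_n=\rho s_n/4$ and the denominator is at least $s_n/4$. Hence $|y|\le\rho$. For $n=0$ and large $N$, we have $|Y_{t_0}|\le\rho/8$ and the denominator lies in $[1-\rho/6,1]$. Hence $|y-z|\le\frac65(\frac\rho6+\frac\rho8)<\frac\rho2$, and $y\in Q+B(0,\rho)$. This proves the claim.

During stage $n$ use the policy of Proposition 2.2 for this $y$, with $m=t_{n+1}-t_n$. Except with conditional probability $e^{-cm}$,
$$
|Y_{t_{n+1}}-z|\le s_n\varepsilon m/N.
$$
By (3.2), a small constant $\varepsilon$ makes the right-hand side less than $\ell_{n+1}/2$ for all $n$. So, given any history at time $t_n$, the aim is missed with probability at most $p:=e^{-cN/4}$. For large $K$,
$$
p\le\tfrac12\Lambda^{-2k}. \tag{3.4}
$$

*Step 3: Exact correction.* Suppose that the policy has been defined up to time $t_n$. If $n\ge1$, suppose also that
$$
\sum_{C\in\mathcal A_n}\big|\mathbb P(Y_{t_n}\in C)-\mu(C)\big|\le\tfrac12\Lambda^{-k(n+1)}. \tag{3.5}
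$$
We show that there are distributions $\pi(\cdot|h)$ on the admissible aims, one for each history $h$ at time $t_n$, such that
$$
\mathbb P(Y_{t_{n+1}}\in C')=\mu(C')\qquad\text{for all }C'\in\mathcal A_{n+1}. \tag{3.6}
$$

The vector of left-hand sides is linear in $\pi$, so it ranges over a polytope. Let $u:\mathcal D_{n+1}\to\mathbb R$ vanish outside $\mathcal A_{n+1}$, and regard $u$ also as a step function on $\mathbb R^d$. By the separation theorem it suffices to find, for each such $u$, aims with
$$
\mathbb E\,u(Y_{t_{n+1}})\ge\int u\,d\mu. \tag{3.7}
$$

Let $n=0$, and let $\overline u\ge0\ge\underline u$ be the maximum and minimum of $u$. Some admissible aim has value $\overline u$. Choosing it gives $\mathbb Eu(Y_{t_1})\ge\overline u-p(\overline u-\underline u)$. Complete the weights $(\mu(C))_{C\in\mathcal A_1}$ to a probability vector by giving the remaining mass, which is at least $\delta/2$, to $C_*$. All entries of this vector are at least $\Lambda^{-k}$, and $u(C_*)=0$. Hence $\int u\,d\mu\le\overline u-\Lambda^{-k}(\overline u-\underline u)$, and (3.7) follows from (3.4).

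Now let $n\ge1$. For $C'\in\mathcal D_{n+1}$ put
$$
\nabla(C')=\max\{u(C'')-u(C'):\ C''\in\mathcal D_{n+1}\text{ touches }C'\}\ge0,
\qquad
\mathcal E=\sum_{C'}\mu(C')\nabla(C').
$$
In a finite rectangular array $\mathcal R$ of cells, a minimizer of $u$ can be joined to a maximizer by a chain of distinct cells in which consecutive cells touch. Therefore
$$
\max_{\mathcal R}u-\min_{\mathcal R}u\le\sum_{C'\in\mathcal R}\nabla(C'). \tag{3.8}
$$
The array of cells meeting $B(0,2)$ contains $\mathcal A_{n+1}$ and a cell on which $u=0$. So (3.8) and (P2) give
$$
\max|u|\le\Lambda^{k(n+1)}\mathcal E. \tag{3.9}
$$

From each $C\in\mathcal D_n$ choose an admissible aim with the largest value of $u$, and call this value $u^*(C)$. On $\{Y_{t_n}\in C\}$ the conditional expectation of $u(Y_{t_{n+1}})$ is at least
$$
\tilde u(C)=(1-p)\,u^*(C)+p\min_{\mathcal N(C)}u .
$$
We have $|\tilde u|\le\max|u|$, and $\tilde u$ vanishes outside $\mathcal A_n$ by (3.3). Thus (3.5) and (3.9) yield
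$$
\mathbb Eu(Y_{t_{n+1}})\ge\sum_{C\in\mathcal D_n}\mu(C)\tilde u(C)-\tfrac12\mathcal E .
$$
For every $C'\in\mathcal D_{n+1}$ contained in $C$ we have $u^*(C)\ge u(C')+\nabla(C')$. Hence
$$
\sum_C\mu(C)u^*(C)\ge\int u\,d\mu+\mathcal E .
$$
On the other hand, (3.8) and (P1) give
$$
\sum_C\mu(C)\big(u^*(C)-\tilde u(C)\big)\le p\sum_C\mu(C)\sum_{C'\in\mathcal N(C)}\nabla(C')\le p\Lambda^{2k}\mathcal E\le\tfrac12\mathcal E .
$$
The last three displays prove (3.7), and with it (3.6).

*Step 4: Proof of a).* A random choice among finitely many deterministic continuations is equivalent to a randomized history-dependent policy: take the conditional law of each action given the history. Since (3.6) implies (3.5) for $n+1$, induction defines a policy for which (3.5) holds for all $n\ge1$.

Let $U$ be the open set of points at distance less than $\rho/8$ from $Q$. Every cell that meets $U$ is active, and $\ell_n\to0$. For continuous $\varphi$ with compact support in $U$, uniform continuity and (3.5) give
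$$
\mathbb E\varphi(Y)=\lim_n\mathbb E\varphi(Y_{t_n})=\int\varphi\,d\mu .
$$
So the law of $Y$ agrees with $\mu$ on $U$. Restricting to $Q$ gives (2.1).

*Step 5: Proof of b).* Suppose that the policy up to time $t_n$ is deterministic. Then each history at that time has probability at most $\lambda^{t_n}$.

The non-negative unknowns $\pi(\cdot|h)$ satisfy one equation for each history and the $|\mathcal A_{n+1}|$ equations (3.6). At a vertex of the solution set, at most $|\mathcal A_{n+1}|$ histories therefore use more than one aim. This count is standard for constrained MDPs, see Altman (1999). Give each of these histories a single aim. By (P2) and (3.2), the sum of the errors in (3.6) is then at most
$$
2\Lambda^{k(n+1)}\lambda^{(n+1)\rho N/32}.
$$
For large $K$ we have $\lambda^{\rho N/32}\le\frac14\Lambda^{-3k}$, and the bound is at most $\frac12\Lambda^{-k(n+2)}$. This is (3.5) for $n+1$. The induction thus stays within deterministic policies, and the limit argument of Step 4 applies unchanged. ∎

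## 4. Models with shocks

We now show that under (C3) no policy can escape the doubling condition. Put $\beta_*=(\sqrt5-1)/2$. We use the branching of $\beta$-expansions above $\beta_*$, an observation that goes back to Erdős et al. (1990).

**Proposition 4.1.** *Assume (C3). There is $K$, depending only on $S$, $\theta$ and $d$, such that*
$$
F^\sigma_\beta(B(y,2s))\le e^{K/(1-\beta)}\,F^\sigma_\beta(B(y,s))
$$
*for all $\beta\in[\beta_*,1)$, all policies $\sigma$, all $y\in[-1,1]^d$ and all $s>0$.*

*Proof.* *Step 1: Reduction to one coordinate.* The case $s\ge2$ is trivial. Otherwise let $n\ge1$ be the least integer with $2\beta^n\le s$. Then $s\le4\beta^n$. Since $|Y-Y_n|\le\beta^n$, it suffices to prove
$$
\mathbb P(|Y_n-y|\le9\beta^n)\le e^{KN}\,\mathbb P(|Y_n-y|\le\beta^n).
$$
We shrink the box one coordinate at a time. Superscripts denote coordinates. Put $z_j=(y^1-Y^1_j)/\beta^j$, so that
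$$
|z_0|\le1,\qquad z_{j+1}=\big(z_j-(1-\beta)\xi^1_j\big)/\beta .
$$
As all coordinates play the same role, it is enough to show
$$
\mathbb P(|z_n|\le9,\ \Gamma)\le e^{KN}\,\mathbb P(|z_n|\le1,\ \Gamma) \tag{4.1}
$$
for every event $\Gamma$ determined by the coordinates $2,\dots,d$ of $\xi_0,\dots,\xi_{n-1}$.

Let $\Psi_j$ be the probability of $\Gamma$ when $\xi_0,\dots,\xi_{j-1}$ are kept and the later rewards are replaced by independent uniform elements of $S^d$. Thus $\Psi_n=\mathbf 1_\Gamma$. Put $\omega=\theta|S|^{d-1}$. For a word $w\in S^i$ let $\#w$ be the number of its letters different from $\pm1$. Summing (C3) over the other coordinates gives, for $j+i\le n$,
$$
\omega^i\Psi_j\le\mathbb E\big[\Psi_{j+i}\,\mathbf 1\{(\xi^1_j,\dots,\xi^1_{j+i-1})=w\}\,\big|\,\xi_0,\dots,\xi_{j-1}\big]\le\omega^i\theta^{-\#w}\Psi_j . \tag{4.2}
$$
Let $\kappa$ be the smallest gap between points of $S$, and put $\gamma=\kappa/(2N)$. Define
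$$
\alpha_j=\omega^{n-j}\,\mathbb E\big[\Psi_j\mathbf 1\{|z_j|\le1\}\big],\qquad
\alpha'_j=\omega^{n-j}\,\mathbb E\big[\Psi_j\mathbf 1\{|z_j|\le1-\gamma\}\big].
$$
The probability on the right of (4.1) is $\alpha_n$.

*Step 2: Paths that stay in $[-1,1]$.* If $|z_j|\le1$, at least one of the letters $\xi^1_j=\pm1$ gives $|z_{j+1}|\le1$. By (4.2), the sequence $(\alpha_j)$ is non-decreasing.

If $|z_j|\le2\beta-1$, both letters do so. If $2\beta-1<z_j\le1-\gamma$, each letter $+1$ multiplies $1-z$ by $1/\beta$. After at most $\lceil N\log(4/\kappa)\rceil$ such letters we reach
$$
2(1-\beta)\le1-z<2(1-\beta)/\beta\le2\beta,
$$
where the last inequality is $\beta\ge\beta_*$. At that moment $|z|\le2\beta-1$. Negative $z_j$ are treated symmetrically.

Put $T=\lceil N\log(4/\kappa)\rceil+1$. We have shown that, if $|z_j|\le1-\gamma$, at least two words of length $T$ keep $z$ in $[-1,1]$. By (4.2), $\alpha_{j+T}\ge\alpha_j+\alpha'_j$ for $j\le n-T$. Summing these inequalities, and using $\alpha'_j\le\alpha_n$ for the remaining indices, we get
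$$
\sum_{j<n}\alpha'_j\le2T\alpha_n. \tag{4.3}
$$

*Step 3: Paths that leave $[-1,1]$.* On $\{1<|z_n|\le9\}$ there is $j<n$ with $|z_j|\le1<|z_{j+1}|$. We treat the event
$$
\Omega_j=\{|z_j|\le1<z_{j+1},\ |z_n|\le9\};
$$
exits below $-1$ are handled in the same way. The recursion gives
$$
\beta^{i+1}(z_{i+1}-1)-\beta^i(z_i-1)=(1-\beta)\beta^i(1-\xi^1_i)\ge0. \tag{4.4}
$$
This has two consequences on $\Omega_j$.

First, $z_j>2\beta-1>0$ and $\xi^1_j\ne1$. Summing (4.4) from $j$ to $n-1$ gives $z_j\le1+9\beta^{n-j}-2\gamma$. So $|z_j|\le1-\gamma$ unless $9\beta^{n-j}>\gamma$. The latter holds for at most $T'=N\log(9/\gamma)$ indices $j<n$, which we call exceptional.

Second, summing (4.4) from $j+1$ to $n-1$ shows that the set $J=\{i:\ j<i<n,\ \xi^1_i\ne1\}$ satisfies
$$
\sum_{i\in J}\beta^{i-n}\le9N/\kappa. \tag{4.5}
$$
Put $W=|S|/\theta$. The sum of $\theta^{-\#w}$ over all words $w=(w_j,\dots,w_{n-1})$ compatible with (4.5) is at most
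$$
W\sum_{J}W^{|J|}\exp\Big(\frac{9N}\kappa-\sum_{i\in J}\beta^{i-n}\Big)
=We^{9N/\kappa}\prod_{j<i<n}\big(1+We^{-\beta^{i-n}}\big)
\le We^{(9/\kappa+W)N}.
$$
Here $J$ runs over all subsets of $\{j+1,\dots,n-1\}$, and the last step uses $e^{-x}\le1/x$ and $\sum_{i<n}\beta^{n-i}\le N$.

By the upper bound in (4.2), $\mathbb P(\Omega_j\cap\Gamma)\le We^{(9/\kappa+W)N}\alpha'_j$ for non-exceptional $j$. For exceptional $j$ the same holds with $\alpha_j\le\alpha_n$ in place of $\alpha_j'$. Together with (4.3) this yields
$$
\mathbb P(|z_n|\le9,\ \Gamma)\le\big(1+2We^{(9/\kappa+W)N}(2T+T')\big)\,\alpha_n .
$$
Since $T+T'=O(N\log N)$, this proves (4.1). ∎

**Remark 4.2.** The case $d=1$, $S=\{-1,1\}$ is the unbiased Bernoulli convolution, which is therefore doubling for all $\beta\in[\beta_*,1)$. The parameter $\beta=\beta_*$ was treated by Yung (2007).

We can now state the main result.

**Theorem 4.3.**

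*a) Assume (C1) and (C3). There is a constant $K$ such that the following holds for all $G\in P(Q)$, $\delta\in(0,1/2]$ and $\beta\in[\beta_*,1)$. The distribution $G$ can be realized with leak $\delta$ if*
$$
\frac1{1-\beta}\ge K\log\frac{D(G)}\delta,
$$
*and it cannot be realized with leak $\delta$ if*
$$
\frac1{1-\beta}<\frac1K\log\frac{D(G)}\delta .
$$

*b) For $G\in P(Q)$ the following statements are equivalent.*

- *(i) $G$ is doubling.*
- *(ii) In every model with (C1), and for every $\delta\in(0,1/2]$, $G$ can be realized with leak $\delta$ for all $\beta$ sufficiently close to one.*
- *(iii) In some model with (C3), $G$ can be realized for some $\beta\in[\beta_*,1)$ with some leak.*

*Proof.* Assume (C3), let $\beta\ge\beta_*$, and suppose that $F=F^\sigma_\beta$ satisfies (2.1). By convexity there is $c_Q>0$ such that, for $y\in Q$ and $s\le2$, the set $Q\cap B(y,s)$ contains a ball $B(y',c_Qs)$. Since $B(y,2s)\subset B(y',3s)$, a bounded number of applications of Proposition 4.1 gives
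$$
F(B(y,2s))\le e^{K'N}F(Q\cap B(y,s)).
$$
These masses are positive, again by Proposition 4.1, because $F(B(y',2))=1$. For $s\ge2$ the ratio defining $D(G)$ equals one. Hence
$$
D(G)\le e^{K'N}. \tag{4.6}
$$

Fix a ball $B_0$ centred at $(1,\dots,1)$ and at positive distance from $Q$. Proposition 4.1 also gives, for every policy,
$$
F^\sigma_\beta(B_0)\ge e^{-K''N}. \tag{4.7}
$$
Thus $\delta\ge e^{-K''N}$. With (4.6) this proves the second claim in a). The first claim is Theorem 3.2.

In b), Theorem 3.2 shows that (i) implies (ii). Example 2.1 c) shows that (ii) implies (iii). Finally, (4.6) shows that (iii) implies (i). ∎

## 5. Special cases and applications

### 5.1. Examples of targets

By convexity, the uniform distribution on $Q$ has doubling constant at most $2^d$. If $G$ has a density $f$ with $0<f_{\min}\le f\le f_{\max}$ on $Q$, then $D(G)\le2^df_{\max}/f_{\min}$. So one discount factor serves all such densities at once, however irregular they are.

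On an interval around $0$, the densities proportional to $|y|^\alpha$ with $\alpha>-1$ are doubling. So are certain singular distributions, see Beurling and Ahlfors (1956). By contrast, the $C^\infty$ density proportional to $e^{-1/y^2}$ is not doubling, and neither is a distribution with an atom. Under (C3) these cannot be realized for any $\beta\in[\beta_*,1)$.

### 5.2. Approximation of arbitrary targets

Let $W_1$ be the Wasserstein distance associated with $|\cdot|$.

**Theorem 5.1.** *Assume (C1). There is $c>0$ such that for all $\beta$ close to one and all $G\in P(Q)$,*
$$
\inf_\sigma W_1(F^\sigma_\beta,G)\le e^{-c/(1-\beta)}.
$$
*If (C3) holds as well, the infimum is at least $e^{-C/(1-\beta)}$ for a constant $C$.*

*Proof.* Let $Z\sim G$, and let $Z'$ be independent of $Z$ and uniform on $Q$. For $0<\varepsilon\le1/2$ let $G_\varepsilon$ be the mixture of the laws of $(1-\varepsilon)Z+\varepsilon Z'$ and $Z'$, with weights $1-\varepsilon$ and $\varepsilon$. Its density relative to the uniform distribution lies between $\varepsilon$ and $\varepsilon^{-d}$. Hence $D(G_\varepsilon)\le2^d\varepsilon^{-d-1}$. Moreover, $W_1(G_\varepsilon,G)\le4\varepsilon$.

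Take $\varepsilon=e^{-c'N}$ with a small constant $c'$. For large $N$, Theorem 3.2 realizes $G_\varepsilon$ with leak $\varepsilon$. The resulting law is within $6\varepsilon$ of $G$. The lower bound follows from (4.7), since the mass in $B_0$ has to be moved to $Q$. ∎

In particular, let $H$ be Lipschitz with respect to $W_1$, as in Section 4 of Bäuerle et al. (2025). Then $\sup_\sigma H(F^\sigma_\beta)$ falls short of $\sup_{G\in P(Q)}H(G)$ by at most an exponentially small amount.

The infinite horizon matters here. Under (C3), the last reward alone keeps the undiscounted average of $n$ rewards at $W_1$-distance at least $2\theta/n$ from every point mass.

### 5.3. Absolutely continuous returns

**Theorem 5.2.** *Suppose that $\mathcal M$ has non-empty interior. There is $\beta_0<1$ such that, for every $\beta\in[\beta_0,1)$, some policy makes the whole law of $R_\infty$ absolutely continuous. Under (C2) this policy can be chosen deterministic.*

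*Proof.* Let $Q$ be a cube in the interior of $\mathcal M$. For all $\beta$ close to one, Theorem 3.2 provides for each initial state $x$ a policy $\sigma_x$ that realizes the uniform distribution on $Q$ with leak $1/2$. Let $\tau$ be the first $t\ge1$ with $\operatorname{dist}(Y_t,Q)>\beta^t$. Since $Q$ is closed, $\{\tau=\infty\}=\{Y\in Q\}$.

Follow $\sigma_{X_0}$ until time $\tau$. Then start a new round with $\sigma_{X_\tau}$, applied to the shifted process, and continue in this way. Each round lasts forever with conditional probability $1/2$, so almost surely there is a last round. Given that it starts after a particular finite history of length $t$, the variable $Y$ is uniform on $Y_t+\beta^tQ$. There are countably many finite histories, so the law of $Y$ is absolutely continuous. ∎

Consider the coin of Example 2.1 a). Without control, its return is a Bernoulli convolution. This is singular when $1/\beta$ is a Pisot number in $(1,2)$ (Erdős, 1939), and absolutely continuous for almost all $\beta>1/2$ (Solomyak, 1995). Kittle and Kogler (2026) give explicit parameters with a continuous density. As far as we know, it is open whether all $\beta$ close to one give absolute continuity. By Theorem 5.2, control over an arbitrarily small fixed bias leaves no exceptional discount factor near one.

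**Remark 5.3.** History dependence is essential for our results. In Example 2.1 a), under a Markov policy, $\mathbb E[X_{k+1}\mid X_k]$ is an affine function of $X_k$ with slope at most $\eta$ in absolute value. Hence $|\operatorname{Cov}(X_j,X_k)|\le\eta^{|j-k|}$ and
$$
\operatorname{Var}Y\le(1-\beta)\frac{1+\eta}{1-\eta}.
$$
As $\beta\to1$, Markov policies therefore stay at a positive $W_1$-distance from the uniform distribution on $Q$, while the optimal distance tends to zero by Theorem 5.1. So the passage to Markov policies mentioned at the end of Section 4 of Bäuerle et al. (2025) is not available for general $H$. It preserves the state-action marginals, but not the law of the return.

## 6. Conclusion

The distributions that can be produced exactly on a window, in every finite MDP with (C1) and for all discount factors near one, are the doubling measures. In models with shocks, the effective horizon needed is of order $\log(D/\delta)$. We have not determined the best constants. A particular model without (C3) may also realize further targets, as the noise-free example shows, and we do not describe its full class.

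## References

Altman, E. (1999). *Constrained Markov Decision Processes*. Chapman & Hall/CRC.

Bäuerle, N., Göll, T., and Jaśkiewicz, A. (2025). Yet another distributional Bellman equation. arXiv:2505.21098.

Bäuerle, N. and Vasileiadis, A. (2026). Markov decision processes of the third kind: Learning distributions by policy gradient descent. arXiv:2602.06567.

Bellemare, M. G., Dabney, W., and Rowland, M. (2023). *Distributional Reinforcement Learning*. MIT Press.

Bertrand, N., Ghorpade, P., Rajasekaran, S., Rubin, S., and Vardi, M. Y. (2026). The stochastic target discounted-sum problem. arXiv:2609.03670.

Beurling, A. and Ahlfors, L. (1956). The boundary correspondence under quasiconformal mappings. *Acta Math.*, 96:125–142.

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 6:1–8.

Erdős, P. (1939). On a family of symmetric Bernoulli convolutions. *Amer. J. Math.*, 61:974–976.

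Erdős, P., Joó, I., and Komornik, V. (1990). Characterization of the unique expansions $1=\sum q^{-n_i}$ and related problems. *Bull. Soc. Math. France*, 118:377–390.

Fijalkow, N., Kiefer, S., and Shirmohammadi, M. (2020). Trace refinement in labelled Markov decision processes. *Log. Methods Comput. Sci.*, 16(2).

Gerstenberg, J., Neininger, R., and Spiegel, D. (2023). On solutions of the distributional Bellman equation. *Electron. Res. Arch.*, 31:4459–4483.

Kittle, S. and Kogler, C. (2026). On $L^p$ density of self-similar measures and Bernoulli convolutions. arXiv:2611.17277.

Pires, B. Á., et al. (2025). Optimizing return distributions with distributional dynamic programming. arXiv:2501.13028.

Puterman, M. L. (1994). *Markov Decision Processes*. Wiley.

Shimkin, N. and Shwartz, A. (1993). Guaranteed performance regions in Markovian systems with competing decision makers. *IEEE Trans. Automat. Control*, 38:84–95.

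Solomyak, B. (1995). On the random series $\sum\pm\lambda^n$ (an Erdős problem). *Ann. of Math.*, 142:611–625.

Vol'berg, A. L. and Konyagin, S. V. (1988). On measures with the doubling condition. *Math. USSR-Izv.*, 30:629–638.

Yung, P.-L. (2007). Doubling properties of self-similar measures. *Indiana Univ. Math. J.*, 56:965–990.
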